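# Freezing $A$ Is Optimal up to Two Ranks: The Best and Worst Linear Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Freezing one random factor of a low-rank adapter $BA$ restricts the weight update to a linear subspace chosen without the data. Zhu et al. (2024) compared the two subspaces obtained in this way. We ask where they stand among *all* subspaces of the same dimension, a class that includes sparse masks, Fourier adapters and dense random subspaces. We study least-squares adaptation of a randomly oriented task in which input directions of higher variance carry at least as much of the target's energy. For every input spectrum and every layer size, no linear adapter with $r\,d_{\rm out}$ parameters has lower expected loss than a frozen random $A$ of rank $r+2$. The constant $2$ is optimal, since a quaternionic adapter beats rank $r+1$ by an unbounded factor. Freezing $B$ is the worst of all linear adapters of its size. For arbitrary targets and multilayer Kronecker-factored losses, we show that every linear adapter is dominated by a frozen random $A$ with a separate rank for each output direction, at a cost of three parameters per output.

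## 1 Introduction

Parameter-efficient fine-tuning adapts a pretrained matrix $W_0\in\mathbb R^{d_{\rm out}\times d_{\rm in}}$ by searching a small family of updates. In LoRA (Hu et al., 2022), this family consists of the products $BA$ of rank at most $r$. Zhu et al. (2024) found that the two factors play different roles. A frozen random $A$ loses little accuracy, while a frozen random $B$ loses considerably more.

With either factor frozen, the updates form a linear subspace. Other methods also train in a fixed subspace, spanned for instance by dense random directions (Li et al., 2018), random entries (Xu and Zhang, 2024) or Fourier modes (Gao et al., 2024). For a square layer, the two frozen-factor subspaces are transposes of each other. If transposition alone changes the loss so much, a less obvious subspace might do far better than either. This leads to our question:

> *Among all linear adapters of a given size that are chosen without the data, which is the best, and which is the worst?*

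In the least-squares model of Zhu et al., their two adapters turn out to be essentially the two extremes. We prove the following.

- **Freezing $A$ is best up to two ranks, and freezing $B$ is worst** (Theorem 4.3). This holds for every input spectrum, provided the target's energy is ordered like that spectrum. The comparison is non-asymptotic and loses no constant factor.
- **Two extra ranks are necessary**, for every $r\ge1$ (Proposition 4.4).
- **Frozen random input factors suffice for every target** if the rank may vary across outputs (Theorem 4.6). This comparison includes adapters that share parameters across layers. It also determines the optimal trade-off between size and loss, up to three ranks (Corollary 4.7).

## 2 Related Work

LoRA-FA (Zhang et al., 2023) freezes a random $A$ to save memory. Zhu et al. (2024) derive the least-squares loss of both frozen-factor adapters and argue that freezing $A$ is preferable. Kratsios et al. (2025) give high-probability generalization bounds for such adapters, and Slimane Ali and Ngwe Pouth (2026) give further empirical evidence for the asymmetry. Zeng and Lee (2024) study expressivity when both factors are trained. These works analyze particular parameterizations. We know of no earlier comparison of a frozen-factor adapter with all subspaces of updates.

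The closest mathematical results concern sketching. For isotropic targets, the loss with frozen $A$ is the error of the randomized SVD. Theorem 10.5 of Halko et al. (2011) then implies that rank $k$ is within a factor $1+r/(k-r-1)$ of every linear adapter with $r\,d_{\rm out}$ parameters. Epperly and Webber (2026) improve the underlying bound by the factor $(d_{\rm in}-k)/(d_{\rm in}-r)$ and show that the result is sharp against the truncated SVD. For wide layers, this route gives a factor of about $r+1$ at $k=r+2$, where we obtain the factor $1$. Epperly and Webber also prove that rotation-invariant sketches are minimax optimal. In our language, they compare different distributions of a single $A$ shared by all outputs. Our competitors may couple the outputs arbitrarily, and such coupling can help.

The idea that a random projection acts like ridge shrinkage is well established (Thanei et al., 2017; Dereziński et al., 2020; Dereziński and Rebrova, 2024; LeJeune et al., 2024). The ridge approximations in this literature are asymptotic or carry multiplicative errors, so we prove the exact one-sided version that we need as a tool (Lemma 4.2). Our main new step is an inequality in the opposite direction for arbitrary subspaces of matrices (Lemma 4.1). It combines Rayleigh monotonicity with a leave-one-out exchange. Our sharpness example uses the known fact that complex and quaternionic Gaussian matrices have better inverse moments than real ones (Liu et al., 2022; Epperly and Webber, 2026).

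## 3 Preliminaries & Background

**Notation.** Write $m=d_{\rm out}$ and $d=d_{\rm in}\ge2$. A *task* consists of a target update $\Delta\in\mathbb R^{m\times d}$ and an input covariance $\Sigma\succ0$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$, with orthonormal eigenvectors $v_1,\dots,v_d$.

A *linear adapter* is a possibly random subspace $\mathcal S\subseteq\mathbb R^{m\times d}$. Its *size* is $|\mathcal S|=\mathbb E\dim\mathcal S$. Apart from irreducible noise, its least-squares loss after tuning is
$$
\mathcal L(\mathcal S;\Delta,\Sigma)=\min_{W\in\mathcal S}\|(\Delta-W)\Sigma^{1/2}\|_F^2 .
$$

To express that $\mathcal S$ is chosen without the data, we orient the task at random. Let $O\in\mathrm O(m)$ and $V\in\mathrm O(d)$ be Haar distributed, independent of each other and of $\mathcal S$. The *risk* is
$$
\mathcal R(\mathcal S)=\mathbb E\,\mathcal L(\mathcal S;O\Delta V^\top,V\Sigma V^\top)=\mathbb E\,\mathcal L(\mathcal SV;O\Delta,\Sigma).
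$$
The *input risk* $\mathcal R_{\rm in}(\mathcal S)$ is defined in the same way with $O=I$. The law of $\mathcal S$ may depend on the unrotated task. In particular, a competitor may be tailored to the spectrum.

*Frozen $A$ of rank $k$* is $\{BQ:B\in\mathbb R^{m\times k}\}$, where $Q\in\mathbb R^{k\times d}$ has uniformly random orthonormal rows. We denote its risk by $\ell(k)$. For $k\ge d$ we take the whole space, so $\ell(k)=0$. *Frozen $B$ of rank $k$* is $\{UA:A\in\mathbb R^{k\times d}\}$, where $U\in\mathbb R^{m\times k}$ has uniformly random orthonormal columns. Each of these two adapters has the same expected loss at every orientation.

The *energy* of the target in input direction $i$ is
$$
e_i=\lambda_i\|\Delta v_i\|^2 .
$$
We call the task **top-heavy** if $e_1\ge\dots\ge e_d$. Examples include $\Delta^\top\Delta\propto\Sigma^s$ for any $s\ge-1$. The risk is linear in the energies, by (1) below. Hence, for a random target drawn independently of the adapter, it suffices that the expected energies are ordered. This covers isotropic random targets of any rank.

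**Motivating example.** Let $m=d=2$, $\Sigma=\mathrm{diag}(1,\varepsilon)$ and $\Delta=uv_1^\top$ with $\|u\|=1$. The following adapters have two parameters each.

| Adapter | Risk |
|---|---|
| Frozen $B$, rank 1 | $1/2$ |
| Frozen $A$, rank 1 | $\sqrt\varepsilon/(1+\sqrt\varepsilon)$ |
| Scalar multiples of rotations | $\varepsilon/(1+\varepsilon)$ |

The second entry is the mean of $\varepsilon\sin^2\psi/(\cos^2\psi+\varepsilon\sin^2\psi)$ over a uniform angle $\psi$. The third is $\min_w(\|u-w\|^2+\varepsilon\|w\|^2)$. Thus coupling the outputs can improve on frozen $A$ by an unbounded factor at equal size. We therefore measure a competitor's advantage by the extra rank needed to match it.

## 4 Theoretical Analysis

We first describe how any adapter distributes its parameters over the input directions. We then compare this distribution with that of a frozen random $A$.

### 4.1 Frozen factors among all linear adapters

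#### 4.1.1 Multivariate linear least-squares

Work in the eigenbasis of $\Sigma$, and view a matrix as the list of its $d$ columns. Let $P$ be the orthogonal projector onto $\mathcal SV\Sigma^{1/2}$, with $m\times m$ blocks $P_{ij}$. Define
$$
C_i=\mathbb EP_{ii},\qquad s_i=\tfrac1m\mathrm{Tr}\,C_i,\qquad y_i=\sqrt{\lambda_i}\,\Delta v_i .
$$
A symmetry argument (Appendix A.1) gives
$$
\mathcal R_{\rm in}(\mathcal S)=\sum_i y_i^\top(I-C_i)y_i,\qquad
\mathcal R(\mathcal S)=\sum_ie_i(1-s_i),\qquad
\sum_is_i=\frac{|\mathcal S|}{m}. \tag{1}
$$
So $s_i\in[0,1]$ is the fraction of the energy in direction $i$ that the adapter fits. Frozen $B$ of rank $k$ has $s_i=k/m$ for all $i$. Frozen $A$ of rank $k$ has $C_i=p_i(k)I$, where $p_i(k)=\mathbb E\Pi_{ii}$ and $\Pi$ projects onto the row space of $Q\Sigma^{1/2}$.

We compare these fractions with the *ridge profiles* $\lambda_i/(\lambda_i+\gamma)$, for $\gamma\in[0,\infty]$. The cost of a profile is its effective dimension with the top eigenvalue left out:
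$$
D(\gamma)=\sum_{i=2}^d\frac{\lambda_i}{\lambda_i+\gamma}.
$$
This is a decreasing bijection from $[0,\infty]$ onto $[0,d-1]$. The next two lemmas and the theorem are proved in Appendix A.

**Lemma 4.1 (Every adapter lies below a mixture of ridge profiles).** *For every linear adapter $\mathcal S$, there are a random orthonormal basis $u_1,\dots,u_m$ of $\mathbb R^m$ and random $\gamma_1,\dots,\gamma_m\in[0,\infty]$ such that*
$$
C_i\preceq\mathbb E\sum_{a=1}^m\frac{\lambda_i}{\lambda_i+\gamma_a}\,u_au_a^\top\quad(1\le i\le d),
\qquad
\mathbb E\sum_{a=1}^mD(\gamma_a)\le|\mathcal S| .
$$

**Lemma 4.2 (Frozen $A$ lies above a ridge profile).** *If $k\ge D(\gamma)+2$, then $p_i(k)\ge\lambda_i/(\lambda_i+\gamma)$ for all $i$.*

For a top-heavy task, a single ridge profile is at least as good as any mixture of the same average cost. Combining this fact with the lemmas gives the lower bound in our main result.

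**Theorem 4.3 (The best and the worst adapter).** *Let the task be top-heavy, and let $\mathcal S$ be any linear adapter of size $\rho m$. Then*
$$
\ell(\lceil\rho\rceil+2)\ \le\ \mathcal R(\mathcal S)\ \le\ \Big(1-\frac\rho d\Big)\mathrm{Tr}[\Delta\Sigma\Delta^\top]. \tag{2}
$$
*Frozen $B$ attains the upper bound. If $\lambda_1>\lambda_d$ and $e_1>e_d$, every adapter attaining it is almost surely of the form $\{UA:A\text{ arbitrary}\}$ for some matrix $U$.*

Since the risk is an average, every adapter of size $rm$ has an orientation of the task at which its expected loss is at least $\ell(r+2)$. Frozen $A$ of rank $r+2$ achieves this value at every orientation, without knowing the spectrum.

**Proposition 4.4 (One extra rank is not enough).** *Let $r\ge1$ and $d\ge r+2$, and let $m$ be divisible by $4$. There are a linear adapter $\mathcal S$ of dimension $rm$ and top-heavy tasks indexed by $\varepsilon\in(0,1)$ such that*
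$$
\mathcal R(\mathcal S)\le2(d-r)\varepsilon,\qquad\text{while}\qquad \ell(r+1)/\varepsilon\to\infty\quad\text{as }\varepsilon\to0 .
$$

The proof is in Appendix B. The adapter groups the outputs into quaternions and freezes a quaternionic $A$.

**Intuition on the two extremes.** An adapter that does not know the eigenvectors can still favor the leading ones, because the loss makes the input directions compete for the same parameters. With frozen $B$, each direction has its own column of $A$. Nothing competes, and the budget is spread evenly. With frozen $A$, all directions compete for the same few coefficients in each output. Lemma 4.1 shows that no form of competition yields a cutoff much sharper than a ridge profile. Lemma 4.2 shows that frozen $A$ already reaches that limit.

#### 4.1.2 General targets and multilayer models

Now consider $L$ adapted matrices of sizes $m_l\times d_l$, with $d_l\ge2$, and the loss
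$$
\sum_{l=1}^L\big\|H_l^{1/2}(\Delta_l-W_l)\Sigma_l^{1/2}\big\|_F^2,\qquad H_l,\Sigma_l\succ0. \tag{3}
$$
This is the block-diagonal Kronecker-factored quadratic model of a network loss (Martens and Grosse, 2015). Matrices that read the same input can be stacked into one layer.

A linear adapter is now any random subspace of $\bigoplus_l\mathbb R^{m_l\times d_l}$, so it may share parameters across layers. In $\mathcal R_{\rm in}$, each layer's input is rotated independently. The outputs are not rotated, so the adapter may use any knowledge of the output side.

**Definition 4.5 (Staircase adapters).** A *staircase adapter* has updates $W_l=U_lB_lQ_l$, with the following factors.

- $U_l\in\mathbb R^{m_l\times m_l}$ is frozen and invertible.
- Row $a$ of $B_l\in\mathbb R^{m_l\times d_l}$ is trainable in its first $k_{l,a}$ entries and zero elsewhere.
- $Q_l\in\mathrm O(d_l)$ is frozen and Haar distributed.

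The $U_l$ and $k_{l,a}$ may be random, independently of the $Q_l$.

Frozen $A$ is the case of equal row lengths. Frozen $B$ is the case in which every row is either full or empty.

**Theorem 4.6 (Staircase adapters dominate all linear adapters).** *Fix the matrices $H_l,\Sigma_l$ and a linear adapter $\mathcal S$. There is a staircase adapter $\mathcal S'$ with*
$$
|\mathcal S'|\le|\mathcal S|+3\sum_lm_l
$$
*such that $\mathcal R_{\rm in}(\mathcal S')\le\mathcal R_{\rm in}(\mathcal S)$ simultaneously for all targets $(\Delta_1,\dots,\Delta_L)$.*

The proof is in Appendix C.

### 4.2 Consequences for adapter design

#### 4.2.1 Number of parameters

Return to a single layer with the loss of §3. Let $\breve\ell$ be the greatest convex function on $[0,\infty)$ with $\breve\ell(k)\le\ell(k)$ at every integer $k$. It is nonincreasing and piecewise linear, and it vanishes on $[d,\infty)$.

**Corollary 4.7 (Optimal risk at a given size).** *For every task, top-heavy or not, and every $\rho\in[0,d]$,*
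$$
\breve\ell(\rho+3)\ \le\inf_{|\mathcal S|\le\rho m}\mathcal R(\mathcal S)\ \le\ \breve\ell(\rho).
$$

The proof is in Appendix C. The single curve $\ell$ therefore describes three things. Its values are the risks of frozen $A$. Its chord from $0$ to $d$ gives the risks of frozen $B$. Its convex envelope gives, up to three ranks, the best risk of any linear adapter.

#### 4.2.2 Generalization

The two extra ranks have a small statistical cost. Take a fixed design of $n$ inputs with second-moment matrix $\Sigma$, and independent centered label noise of variance $\sigma^2$ in each coordinate. Least squares over $\mathcal S$ is an orthogonal projection, so its expected in-sample prediction error is $\mathcal L+\sigma^2\dim\mathcal S/n$. By Theorem 4.3, on a randomly oriented top-heavy task, frozen $A$ of rank $r+2$ exceeds the error of any linear adapter of size $rm$ by at most $2m\sigma^2/n$. The information-theoretic bound in Lemma 4.5 of Zhu et al. grows by the factor $\sqrt{1+2/r}$.

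### 4.3 Discussion of theoretical analysis

Under the loss (3), Theorem 4.6 limits where a substantial improvement on frozen $A$ can come from. An adapter can allocate rank better across layers and output directions. It can use information about the input orientation, for example from activations or from $W_0$. Or it can be nonlinear in its parameters, as full LoRA is. Any other linear structure is worth at most three parameters per output.

The results concern expected loss after exact optimization and do not address training dynamics. Theorem 4.3 uses the unweighted output norm, whereas Theorem 4.6 allows any $H_l$. We do not know whether the constant $3$ in Theorem 4.6 is optimal.

## 5 Worked Examples

We report no experiments, and we have not tested how often real fine-tuning tasks are top-heavy. Two calculations show what changes when a task is not.

### 5.1 Energy in the low-variance directions

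If $e_1\le\dots\le e_d$, identity (6) below reverses the upper bound in (2). Frozen $B$ is then the *best* linear adapter of its size.

For a concrete case, let $m=d$ be even. Give $\Sigma$ the eigenvalues $1$ and $1/2$, each with multiplicity $d/2$, and let $\Delta\Sigma^{1/2}$ be the projector onto the second eigenspace. As $d\to\infty$, the reduction in loss at rank one converges in probability to $1/2$ for frozen $B$ and to $1/3$ for frozen $A$. Hence the comparison in Theorem 4.3 of Zhu et al. also requires some hypothesis relating $\Delta$ to $\Sigma$.

### 5.2 Energy at both ends of the spectrum

Let $m=d\ge8$ be even and $\lambda_i=\varepsilon^i$. Set $e_1=e_d=1$ and all other energies to zero. As $\varepsilon\to0$, the row space of $Q\Sigma^{1/2}$ converges to the span of the first $k$ coordinates. In the limit, $\ell(0)=2$ and $\ell(k)=1$ for $1\le k<d$.

At $\rho=d/2$, both frozen-factor adapters have limiting risk $1$. A staircase with row lengths $1$ and $d$ achieves $d/(2d-2)$, which is about half as much. By Corollary 4.7, no linear adapter of this size has limiting risk below $(d-6)/(2d-2)$.

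## 6 Conclusion

On top-heavy least-squares tasks, the gap between the two frozen factors of LoRA spans essentially the whole range available to data-independent linear adapters. Freezing $B$ is the worst choice. Freezing $A$ is the best up to two ranks, and two cannot be replaced by one. For general targets, a frozen random input factor remains sufficient, and the remaining design problem is how to allocate rank.

## Appendix A. Proofs for Multivariate Least Squares

By Haar invariance, we may assume $\Sigma=\mathrm{diag}(\lambda)$. Matrix inequalities refer to the positive semidefinite order.

### A.1 Weighted projectors and the proof of (1)

Let $\mathcal T$ be a subspace of a finite orthogonal sum $\bigoplus_i\mathbb R^{m_i}$. For positive weights $x=(x_i)$, let $P(x)$ be the orthogonal projector onto $\{(\sqrt{x_i}\,w_i)_i:w\in\mathcal T\}$.

**Lemma A.1.** *The diagonal blocks of $P(x)$ have the following properties.*

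*(a) $\sum_i\mathrm{Tr}\,P_{ii}(x)=\dim\mathcal T$.*

*(b) $P_{ii}(x)$ is nonincreasing in $x_j$ for each $j\ne i$.*

*(c) Fix all weights except $x_i$. There are an orthonormal basis $(u_a)$ and numbers $\gamma_a\in[0,\infty]$, not depending on $x_i$, such that*
$$
P_{ii}(x)=\sum_a\frac{x_i}{x_i+\gamma_a}u_au_a^\top .
$$
*In particular, $P_{ii}(x)$ is nondecreasing in $x_i$.*

*Proof.* Assume $\mathcal T\neq0$, as the other case is trivial. Part (a) says that the trace of a projector equals its rank.

Choose a basis of $\mathcal T$, and let $T_i$ map a coefficient vector to the $i$-th component of the corresponding element. Then
$$
P_{ii}(x)=x_iT_iM(x)^{-1}T_i^\top,\qquad M(x)=\sum_jx_jT_j^\top T_j\succ0 .
$$
This gives (b).

For (c), let $C$ be the value of $P_{ii}$ at $x_i=1$, so that $0\preceq C\preceq I$. Moving from $x_i=1$ to a general $x_i$ adds $(x_i-1)T_i^\top T_i$ to $M$. The Woodbury identity gives
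$$
P_{ii}(x)=x_iC\,\big(I+(x_i-1)C\big)^{-1}.
$$
Diagonalize $C$, and assign $\gamma=(1-c)/c$ to each eigenvalue $c$. ∎

Now take $\mathcal T=\mathcal SV$, decomposed into columns. Its law is invariant under sign changes and permutations of the columns. Hence, for $i\ne j$,
$$
\mathbb EP_{ij}(x)=0,\qquad \mathbb EP_{ii}(x)=\mathbb EP_{jj}(x^{i\leftrightarrow j}), \tag{4}
$$
where $x^{i\leftrightarrow j}$ is $x$ with entries $i$ and $j$ exchanged.

With $y=(y_1,\dots,y_d)$, we have $\mathcal L(\mathcal SV;\Delta,\Sigma)=\langle y,(I-P(\lambda))y\rangle$. Taking expectations and using (4) gives the first identity in (1). Replacing $y_i$ by $Oy_i$ and averaging gives the second. The third is Lemma A.1(a).

### A.2 Proof of Lemma 4.1

Vary the first weight only, and set
$$
F(t)=P_{11}(t,\lambda_2,\dots,\lambda_d)=\sum_a\frac{t}{t+\gamma_a}u_au_a^\top,
$$
using Lemma A.1(c) with a measurable choice of eigenbasis. By definition, $C_1=\mathbb EF(\lambda_1)$.

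For $i\ge2$, let $x^{(i)}=(\lambda_i,\lambda_2,\dots,\lambda_d)$. Its entries $1$ and $i$ are equal, so (4) gives
$$
\mathbb EF(\lambda_i)=\mathbb EP_{11}(x^{(i)})=\mathbb EP_{ii}(x^{(i)}).
$$
The vectors $\lambda$, $x^{(i)}$ and $x^{(d)}$ differ only in their first entries, which are $\lambda_1\ge\lambda_i\ge\lambda_d$. Lemma A.1(b) therefore yields
$$
C_i=\mathbb EP_{ii}(\lambda)\ \preceq\ \mathbb EF(\lambda_i)\ \preceq\ \mathbb EP_{ii}(x^{(d)}). \tag{5}
$$
The left inequality is the first claim. The blocks on the right all belong to the single projector $P(x^{(d)})$. Summing their traces gives the second claim:
$$
\mathbb E\sum_aD(\gamma_a)=\sum_{i\ge2}\mathbb E\,\mathrm{Tr}\,F(\lambda_i)\le\mathbb E\,\mathrm{Tr}\,P(x^{(d)})=|\mathcal S| .\qquad∎
$$

### A.3 Proof of Lemma 4.2

The hypothesis forces $k\ge2$, and the case $k\ge d$ is trivial. Let $2\le k\le d-1$ and write $p_i=p_i(k)$. Since $0<p_1<1$, we can define $\tau\in(0,\infty)$ by $p_1=\lambda_1/(\lambda_1+\tau)$. We will show that
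$$
p_j\ge\frac{\lambda_j}{\lambda_j+\tau}\ \text{ for all }j,\qquad D(\tau)\ge k-2. \tag{$*$}
$$
This implies the lemma, because $D(\tau)\ge k-2\ge D(\gamma)$ gives $\tau\le\gamma$.

It suffices to prove $(*)$ for $k\le d-2$. For $k=d-1$, append an eigenvalue $\eta\le\lambda_d$ and let $\eta\to0$. By bounded convergence, $p_1,\dots,p_d$ and $\tau$ converge to their original values, and the extra term in $D(\tau)$ vanishes.

We may replace $Q$ by a standard Gaussian matrix with columns $z_1,\dots,z_d\in\mathbb R^k$, since its row space has the same law.

**Step 1: Reduction to a plane.** Fix $j\ge2$, and in this subsection write $x=\lambda_1$ and $y=\lambda_j$. The matrix $N=\sum_{i\ne1,j}\lambda_iz_iz_i^\top$ is almost surely invertible. Set
$$
\Theta=[z_1\ z_j]^\top N^{-1}[z_1\ z_j],\qquad\Lambda=\mathrm{diag}(x,y).
$$
By the Woodbury identity, the principal submatrix of $I-\Pi$ on $\{1,j\}$ is $(I+\Lambda^{1/2}\Theta\Lambda^{1/2})^{-1}$.

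The law of $\Theta$ is invariant under orthogonal conjugation. Conditionally on its eigenvalues $\theta=(\theta_1,\theta_2)$, we may thus write
$$
\Theta_{11}=\theta_1c^2+\theta_2s^2,\qquad\Theta_{22}=\theta_1s^2+\theta_2c^2,\qquad\Theta_{12}=(\theta_1-\theta_2)cs,
$$
where $(c,s)$ is uniform on the unit circle. For $h=1,2$, put $a_h=\sqrt{1+x\theta_h}$ and $b_h=\sqrt{1+y\theta_h}$, and define
$$
\alpha=a_1b_2,\qquad\beta=a_2b_1,\qquad w=\frac{\alpha^2c^2}{\alpha^2c^2+\beta^2s^2},\qquad\kappa=\frac{xy(\theta_1-\theta_2)^2}{\alpha^2\beta^2}.
$$
The determinant of $I+\Lambda^{1/2}\Theta\Lambda^{1/2}$ is $\alpha^2c^2+\beta^2s^2$. Inverting this $2\times2$ matrix gives
$$
1-\Pi_{11}=\frac w{a_1^2}+\frac{1-w}{a_2^2},\qquad
1-\Pi_{jj}=\frac w{b_2^2}+\frac{1-w}{b_1^2},\qquad
\Pi_{1j}^2=\kappa\,w(1-w).
$$

**Step 2: Averaging over the angle.** A subscript $\theta$ denotes conditioning on $\theta$. A standard integral gives $\mathbb E_\theta w=\alpha/(\alpha+\beta)$. Since $\alpha\,\partial_\alpha w=2w(1-w)$, differentiating it yields
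$$
\mathbb E_\theta[w(1-w)]=\frac{\alpha\beta}{2(\alpha+\beta)^2}=\mathrm{Var}_\theta\,w .
$$
Also, $(a_1^{-2}-a_2^{-2})(b_2^{-2}-b_1^{-2})=-\kappa$. Therefore
$$
\mathrm{Cov}_\theta(\Pi_{11},\Pi_{jj})+\mathbb E_\theta\Pi_{1j}^2=0 .
$$

Let $\mu=a_1b_1+a_2b_2$ and $\nu=\theta_1a_2b_2+\theta_2a_1b_1$. Substituting the value of $\mathbb E_\theta w$ gives
$$
\big(1-\mathbb E_\theta\Pi_{11},\ \mathbb E_\theta\Pi_{11}\big)=\frac{(\mu,\ x\nu)}{a_1a_2(\alpha+\beta)},\qquad
\big(1-\mathbb E_\theta\Pi_{jj},\ \mathbb E_\theta\Pi_{jj}\big)=\frac{(\mu,\ y\nu)}{b_1b_2(\alpha+\beta)} .
$$
So the two conditional means lie on one ridge profile, with parameter $t=\mu/\nu$:
$$
X:=\mathbb E_\theta\Pi_{11}=\frac x{x+t},\qquad Y:=\mathbb E_\theta\Pi_{jj}=\frac y{y+t}.
$$
This is a $2\times2$ counterpart of subordination in free probability (Biane, 1998).

**Step 3: Averaging over $\theta$.** Define
$$
c_j=\mathrm{Cov}(\Pi_{11},\Pi_{jj})+\mathbb E\Pi_{1j}^2 .
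$$
By Step 2 and the law of total covariance, $c_j=\mathrm{Cov}(X,Y)$. Both $X$ and $Y$ are decreasing functions of $t$, so $c_j\ge0$.

We have $(x-y)XY=xY-yX$ and $x(1-p_1)=\tau p_1$. Hence
$$
(x-y)c_j=xp_j(1-p_1)-yp_1(1-p_j)=p_1(y+\tau)\Big(p_j-\frac y{y+\tau}\Big).
$$
It follows that
$$
0\le p_j-\frac{\lambda_j}{\lambda_j+\tau}\le\frac{\lambda_1c_j}{p_1\tau}=\frac{c_j}{1-p_1}.
$$
This proves the first part of $(*)$.

**Step 4: Summing over $j$.** Since $\mathrm{Tr}\,\Pi=k$ and $\Pi^2=\Pi$,
$$
\sum_{j\ge2}c_j=-\mathrm{Var}\,\Pi_{11}+\mathbb E[\Pi_{11}(1-\Pi_{11})]\le p_1(1-p_1).
$$
Summing the last display of Step 3 gives $k-p_1-D(\tau)\le p_1$. Thus $D(\tau)\ge k-2$. ∎

### A.4 Proof of Theorem 4.3

**Lower bound.** If $\lceil\rho\rceil+2\ge d$, there is nothing to prove. Otherwise, choose $g\in[0,\infty]$ with $D(g)=\rho$, and define
$$
G(\gamma)=\sum_{i=1}^de_i\frac{\lambda_i}{\lambda_i+\gamma}.
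$$
We claim that $G\circ D^{-1}$ is nondecreasing and concave on $[0,d-1]$. For $0<\gamma<\infty$, put $\omega_i=\lambda_i/(\lambda_i+\gamma)^2$. The slope of $G\circ D^{-1}$ at $D(\gamma)$ is
$$
\frac{G'(\gamma)}{D'(\gamma)}=\frac{e_1}{\sum_{i\ge2}\omega_i/\omega_1}+\frac{\sum_{i\ge2}e_i\omega_i}{\sum_{i\ge2}\omega_i}\ \ge0 .
$$
Each ratio $\omega_i/\omega_1$ is nonincreasing in $\gamma$, so the first term is nondecreasing. The derivative of the second term is the covariance of $e_i$ and $-2/(\lambda_i+\gamma)$ under weights proportional to $\omega_i$, $i\ge2$. Both sequences are nonincreasing in $i$, so this covariance is nonnegative. The slope is thus nondecreasing in $\gamma$, and hence nonincreasing in $D$. Continuity at the endpoints completes the claim.

Take traces in Lemma 4.1, and then apply Jensen's inequality and Lemma 4.2:
$$
\sum_ie_is_i\le\mathbb E\,\frac1m\sum_aG(\gamma_a)\le G(g)\le\sum_ie_i\,p_i(\lceil\rho\rceil+2).
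$$
By (1), this is the lower bound.

**Upper bound.** Let $i<j$. Passing from $\lambda$ to $\lambda^{i\leftrightarrow j}$ lowers weight $i$ and raises weight $j$. By (4) and Lemma A.1(b,c),
$$
C_j=\mathbb EP_{ii}(\lambda^{i\leftrightarrow j})\preceq C_i .
$$
So $s_1\ge\dots\ge s_d$ for every adapter. By (1),
$$
\Big(1-\frac\rho d\Big)\sum_ie_i-\mathcal R(\mathcal S)=\frac1d\sum_{i<j}(e_i-e_j)(s_i-s_j). \tag{6}
$$
The right side is nonnegative for a top-heavy task. It vanishes for frozen $B$, whose $s_i$ are all equal.

**Equality.** Suppose that (6) vanishes, with $e_1>e_d$ and $\lambda_1>\lambda_d$. Then $s_1=s_d$, so $s_i=\rho/d$ for all $i$.

Let $K$ be the operator $W\mapsto W\Sigma$, and let the columns of $T$ be an orthonormal basis of $\mathcal SV$. By (4) with equal weights, each diagonal block of $TT^\top$ has expected trace $\rho m/d$. Hence
$$
\mathbb E\,\mathrm{Tr}[P(\lambda)K]=\frac{\rho m}{d}\mathrm{Tr}\,\Sigma=\mathbb E\,\mathrm{Tr}[TT^\top K].
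$$
On the other hand,
$$
\mathrm{Tr}[P(\lambda)K]-\mathrm{Tr}[TT^\top K]=\mathrm{Tr}\big[(T^\top KT)^{-1}\,T^\top K(I-TT^\top)KT\big]\ge0,
$$
with equality only if $(I-TT^\top)KT=0$. So $\mathcal SV$ is almost surely invariant under $K$. By Fubini's theorem and continuity, almost every $\mathcal S$ is closed under right multiplication by $V\Sigma V^\top$ for *every* orthogonal $V$.

The span of these matrices contains all conjugates of $v_1v_1^\top-v_dv_d^\top$, because $\lambda_1>\lambda_d$. Together with $I$, they therefore span the symmetric matrices, whose products span $\mathbb R^{d\times d}$. In particular, $\mathcal S$ is closed under $W\mapsto Wv_iv_j^\top$ for all $i,j$. It follows that $\mathcal S=\{UA\}$, where the columns of $U$ span all columns of members of $\mathcal S$. ∎

## Appendix B. Proof of Proposition 4.4: Two Ranks Are Necessary

Let $\Sigma=\mathrm{diag}(I_r,\varepsilon I_{d-r})$ and $\Delta=uv_1^\top$ with $\|u\|=1$. The energies are $(1,0,\dots,0)$, so the task is top-heavy.

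**The quaternionic adapter.** Identify $\mathbb R^m$ with $\mathbb H^{m/4}$. Let $Q\in\mathbb H^{r\times d}$ have independent standard normal real components, and denote its columns by $q_i$. Set
$$
\mathcal S=\{BQ:B\in\mathbb H^{(m/4)\times r}\}.
$$
This subspace has real dimension $rm$ almost surely. Its law is invariant under real input rotations, and an output rotation only changes the unit vector $u$. It therefore suffices to bound the expected loss for each fixed $u$.

As a function of $q_2,\dots,q_r$, choose a unit vector $n\in\mathbb H^r$ with $n^*q_i=0$ for $2\le i\le r$. The quaternions $\xi_i=n^*q_i$, for $i=1$ and $i>r$, are independent and satisfy $|\xi_i|^2\sim\chi^2_4$.

Take $B=u\,\xi_1^{-1}n^*$. The first $r$ columns of $BQ$ agree with those of $\Delta$, and column $i>r$ is $u\,\xi_1^{-1}\xi_i$. Since $\mathbb E[1/\chi_4^2]=1/2$,
$$
\mathcal R(\mathcal S)\le\varepsilon\sum_{i>r}\mathbb E\frac{|\xi_i|^2}{|\xi_1|^2}=2(d-r)\varepsilon .
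$$

**Real frozen $A$ of rank $r+1$.** Let $Z=[Z_1\ Z_2]$ be an $(r+1)\times d$ standard Gaussian matrix, where $Z_1$ has $r$ columns. Let $f=(1,0,\dots,0)^\top\in\mathbb R^r$. An optimal $B$ has the form $ub^\top$, so
$$
\frac{\ell(r+1)}{\varepsilon}=\mathbb E\min_b\Big(\frac1\varepsilon\|f-Z_1^\top b\|^2+\|Z_2^\top b\|^2\Big).
$$
Almost surely $Z^\top$ is injective and $Z_1^\top$ is surjective. As $\varepsilon\downarrow0$, the minimum therefore increases to
$$
J=\min\{\|Z_2^\top b\|^2:Z_1^\top b=f\}.
$$
The feasible set is a line $b_0+\mathbb Rn_0$. Here $b_0$ is the solution of minimum norm, and $n_0\perp b_0$ is a unit vector spanning $\ker Z_1^\top$. Given $Z_1$, the vectors $Z_2^\top b_0$ and $Z_2^\top n_0$ are independent isotropic Gaussians in $\mathbb R^{d-r}$. Hence
$$
\mathbb E[J\mid Z_1]=(d-r-1)\|b_0\|^2 .
$$
Finally, $\|b_0\|^{-2}$ is the squared distance in $\mathbb R^{r+1}$ from the first column of $Z_1$ to the span of the other $r-1$ columns. It has law $\chi_2^2$, and $\mathbb E[1/\chi^2_2]=\infty$. Since $d-r-1\ge1$, monotone convergence gives $\ell(r+1)/\varepsilon\to\infty$. ∎

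## Appendix C. Proofs for Staircase Adapters

### C.1 Proof of Theorem 4.6

Multiplying $W_l$ and $\Delta_l$ on the left by $H_l^{1/2}$ preserves dimensions and commutes with input rotations. It also maps the class of staircase adapters onto itself. We may therefore assume that $H_l=I$ and that each $\Sigma_l$ is diagonal, with decreasing entries $\lambda_{l,i}$.

Apply Lemma A.1 to $\mathcal T=\{(W_lV_l)_l:W\in\mathcal S\}$, with one block for each pair $(l,i)$ of a layer and a column. Write $P_{l,i}(x)$ for the diagonal blocks and $C_{l,i}=\mathbb EP_{l,i}(\lambda)$. The law of $\mathcal T$ is invariant under a sign change of any one column, and under column permutations within any one layer. As in Appendix A.1,
$$
\mathcal R_{\rm in}(\mathcal S)=\sum_{l,i}y_{l,i}^\top(I-C_{l,i})\,y_{l,i}, \tag{7}
$$
where $y_{l,i}$ is column $i$ of $\Delta_l\Sigma_l^{1/2}$.

Let $F_l(t)$ be the block $P_{l,1}$ when weight $(l,1)$ is set to $t$ and all other weights keep their values in $\lambda$. By Lemma A.1(c),
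$$
F_l(t)=\sum_a\frac t{t+\gamma_{l,a}}u_{l,a}u_{l,a}^\top .
$$
Let $x^*$ be obtained from $\lambda$ by lowering weight $(l,1)$ to $\lambda_{l,d_l}$ in every layer at once. We have $C_{l,1}=\mathbb EF_l(\lambda_{l,1})$. For $i\ge2$, the argument for (5) gives
$$
C_{l,i}\preceq\mathbb EF_l(\lambda_{l,i})\preceq\mathbb EP_{l,i}(x^*),
$$
since lowering weights in other layers only increases $P_{l,i}$. Let $D_l$ be the function $D$ for layer $l$. Summing traces over all $l$ and all $i\ge2$ yields
$$
\mathbb E\sum_{l,a}D_l(\gamma_{l,a})\le\mathbb E\,\mathrm{Tr}\,P(x^*)=|\mathcal S| .
$$

To construct $\mathcal S'$, draw an independent copy of the family $(u_{l,a},\gamma_{l,a})$, together with fresh Haar matrices $Q_l$. Set
$$
U_l=[u_{l,1}\ \cdots\ u_{l,m_l}],\qquad k_{l,a}=\min\{d_l,\ \lceil D_l(\gamma_{l,a})\rceil+2\}.
$$
This construction does not involve the targets, and it satisfies $|\mathcal S'|\le|\mathcal S|+3\sum_lm_l$.

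The weighted projector of $\mathcal S'$ splits orthogonally over layers and over the output directions $u_{l,a}$. On the summand $(l,a)$, it is the frozen-$A$ projector $\Pi$ of rank $k_{l,a}$. Applying Lemma 4.2 in each layer gives
$$
C'_{l,i}=\mathbb E\sum_ap_{l,i}(k_{l,a})\,u_{l,a}u_{l,a}^\top\ \succeq\ \mathbb EF_l(\lambda_{l,i})\ \succeq\ C_{l,i}.
$$
By (7), $\mathcal R_{\rm in}(\mathcal S')\le\mathcal R_{\rm in}(\mathcal S)$ for all targets. ∎

### C.2 Proof of Corollary 4.7

Let $|\mathcal S|\le\rho m$, and take $\mathcal S'$ from Appendix C.1 with one layer and $H=I$. The comparison holds for each target $O\Delta$, so averaging over $O$ gives $\mathcal R(\mathcal S)\ge\mathcal R(\mathcal S')$. By (1), Jensen's inequality and the monotonicity of $\breve\ell$,
$$
\mathcal R(\mathcal S')=\mathbb E\,\frac1m\sum_a\ell(k_a)\ \ge\ \breve\ell\Big(\frac{|\mathcal S'|}m\Big)\ \ge\ \breve\ell(\rho+3).
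$$

For the upper bound, the point $(\rho,\breve\ell(\rho))$ is a convex combination of two points $(k,\ell(k))$ with $0\le k\le d$. Choose each row length of a staircase at random from these two ranks with the corresponding probabilities, and take $U=I$. The resulting adapter has size $\rho m$ and risk $\breve\ell(\rho)$. ∎
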